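# A Cycle Threshold for Delay-Tolerant Distributed Optimization with Stationary Linear Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous methods that solve distributed optimization problems exactly typically rely on coordination, on vanishing stepsizes or on a known bound on the delays. This paper determines when a fixed linear update can do without them. The protocols considered have arbitrary finite memory and arbitrary node- and edge-dependent coefficients. A protocol is called exact if, on the network and on all its finite covers, it has equilibria, has no drifting mode, and solves the averaging problem at every equilibrium. If the network has at least two independent cycles, every exact protocol diverges exponentially, on the network itself, under some schedule with bounded delays and in-order delivery. With one cycle, an exact protocol can tolerate all bounded delays, but not all unbounded ones. On trees, a method of multipliers without coordination converges locally, under unbounded delays, to any nondegenerate minimum of a problem with private nonconvex constraints. Both negative results persist for relative errors below 1/2, which is the error attained without communication. The first one also yields instability of smooth nonlinear methods that, when run synchronously, converge linearly on all covers.

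## 1 Introduction

When the nodes of a network hold private costs and constraints, agreement on a solution is usually enforced through Lagrange multipliers. In the ASYMM algorithm of Farina, Garulli, Giannitrapani and Notarstefano [1], nodes wake up on their own timers, but a network-wide logic-AND decides when the multipliers may change. It is natural to ask whether such a layer is needed. Could each node repeat one fixed update on the latest messages it has, and reach the exact solution however late these messages are? Messages are instantaneous in [1], whereas here they may be delayed.

The available methods give up part of this goal. Exact methods with constant parameters, such as [2, 3, 4], tune them to a bound on the delays or to their distribution. The methods in [5] have delay-free parameters, but converge to an approximate solution. Both properties are obtained in [6] on star networks. Relaxed ADMM tolerates random packet losses [7]. Synchronizers [8] and running sums [9] handle irregular timing through handshakes or growing counters.

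The closest negative results concern a given iteration. Chazan and Miranker [10] characterized the nonsingular linear iterations that converge under arbitrary delays (see also [11]). The examples in [12, 13] show that disagreement on the multipliers can defeat a specific primal-dual scheme. These results leave open that more memory, other messages or better tuning would succeed. Whole classes of linear protocols are described in [14, 15], for synchronous communication through a Laplacian.

This paper answers the question for stationary linear protocols whose correctness does not depend on the global shape of the network. This requirement is expressed through graph covers. The answer depends only on the number $\beta$ of independent cycles.

| Network | An exact protocol can tolerate all bounded delays | An exact protocol can tolerate all unbounded delays |
|---|---|---|
| $\beta=0$ | yes | yes |
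| $\beta=1$ | yes | no |
| $\beta\ge2$ | no | no |

The main result is the last row (Theorem 12). It holds for the costs $\frac12(x-a_i)^2$, for any state dimension, and for coefficients tuned with full knowledge of the network. Each node knows its current state, and messages are never reordered. The theorem does not cover time-varying rules, discrete logic such as that of ASYMM, or schemes built on a precomputed spanning tree.

The proof has two parts. First, tolerance to in-order delays forces each neutral mode that involves communication to behave like a random walk. Second, two cycles provide covers with many cycles, on which only a few of these modes react to a slow modulation of the data. On such a cover, the protocol responds almost identically to constant data and to certain data with zero mean. The use of covers goes back to Angluin [16], and they were applied to message passing in [17]. A related link between growth of matrix products and positivity is due to Protasov [18].

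Section 2 fixes the model and Section 3 gives the positive results. Section 4 proves the impossibility results, and Section 5 treats nonlinear methods. Examples and conclusions follow in Sections 6 and 7.

## 2 Set-up and Preliminaries

### 2.1 Notation and definitions

Graphs are finite, simple, undirected and connected. An edge $\{i,j\}$ gives two arcs, $j\to i$ and $i\to j$, and $\mathcal N_i$ is the set of neighbors of $i$. The *cycle rank* $\beta(\mathcal G)$ is the number of edges minus the number of nodes plus one. The imaginary unit is $\imath$.

A *cover* of $\mathcal G$ is a graph $\mathcal G'$ with a map onto $\mathcal G$ that sends the neighbors of each node bijectively onto the neighbors of its image. In particular, $\mathcal G$ covers itself. All fibers have the same size $q$, the degree, and $\beta(\mathcal G')-1=q(\beta(\mathcal G)-1)$.

A cover is *regular* if its deck transformations act transitively on the fibers. For a prime $p$, it is a *$p$-cover* if the permutations of a fiber induced by closed walks form a $p$-group. Two standard facts will be used: a $p$-cover of a $p$-cover is a $p$-cover, and finitely many $p$-covers of $\mathcal G$ are all covered by one regular $p$-cover of $\mathcal G$.

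A matrix $A$ has *no drift* if $\ker(I-A)^2=\ker(I-A)$. Power-bounded matrices have no drift. If $A$ is block triangular and has no drift, the nullity of $I-A$ is the sum of the nullities of its diagonal blocks, because algebraic multiplicities add up.

### 2.2 Distributed optimization problem

The $N$ nodes of $\mathcal G$ have to solve

$$
\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x)\quad\text{subject to}\quad h_i(x)=0,\ \ g_i(x)\le0,\quad i=1,\dots,N, \tag{1}
$$

where $f_i,h_i,g_i$ belong to node $i$. The *averaging problem* is the unconstrained scalar instance $f_i(x)=\frac12(x-a_i)^2$. Its solution is the mean $\bar a$ of the data. For general instances the following nondegeneracy condition is used.

**Assumption 1.** The functions in (1) are $C^2$ near a local minimum $x^\star$. At $x^\star$, the gradients of the equality and active inequality constraints are linearly independent, and strict complementarity and second order sufficiency hold.

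Node $i$ has a state $z_i$. At step $t$ one node $i$ wakes up and computes its new state from $z_i(t)$ and the received values $z_j(\tau_{ij}(t))$, $j\in\mathcal N_i$, where $0\le\tau_{ij}(t)\le t$. A *schedule* specifies the waking nodes and the times $\tau_{ij}$. All schedules satisfy the next assumption.

**Assumption 2 (In-order delivery).** Every node $i$ wakes up infinitely often. Along its awakenings, each $\tau_{ij}(t)$ is nondecreasing and tends to infinity.

A schedule is *bounded* if, for some $\Delta$, every node wakes up in any $\Delta$ consecutive steps and $t-\tau_{ij}(t)\le\Delta$. The synchronous iteration corresponds to a bounded schedule, in which the nodes wake up in turn and read the values held at the start of the sweep.

### 2.3 Linear protocols and exactness

A *linear protocol* for the averaging problem consists of finite-dimensional real states, updates and estimates

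$$
z_i\gets A_iz_i+\sum_{e=(j\to i)}A_ez_j+\sum_{j\in\mathcal N_i\cup\{i\}}b_{ij}a_j,\qquad x_i=c_iz_i+d_ia_i, \tag{2}
$$

with arbitrary constant coefficients. Its synchronous form is written $z\gets Az+Ba$, $x=Cz+Da$. Gradient, proximal and multiplier updates with constant parameters have this form. A protocol on $\mathcal G$ also runs on each cover, where nodes and arcs use the coefficients of their images and the data are arbitrary.

A protocol is *consistent* if, on every cover:

1. an equilibrium $z=Az+Ba$ exists for every $a$;
2. all equilibria for a given $a$ have the same estimates, denoted $Sa$;
3. $A$ has no drift.

Its *error* is

$$
\delta=\sup_{\mathcal G'}\big\|S-\tfrac1{N'}\mathbf 1\mathbf 1^\top\big\|_2 ,
$$

where $\mathcal G'$ ranges over the covers and $N'$ is the number of nodes of $\mathcal G'$. The protocol is *exact* if it is consistent and $\delta=0$.

For instance, a protocol is exact if, on every cover, its synchronous iteration converges from every initial state with estimates tending to $\bar a$. Stability on the covers is not required by the definition. The coefficients of the usual methods depend on nearby degrees and on some tuning constants. Copying them to a cover gives the same method with the same constants, even if these were chosen for $\mathcal G$.

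## 3 Asynchronous Methods without Coordination

### 3.1 A method of multipliers on trees

Let $y_i=(\lambda_i,\mu_i)$ be the multipliers of node $i$. For a fixed $\rho>0$, define

$$
\mathcal L_i(x,y_i)=f_i(x)+\lambda_i^\top h_i(x)+\tfrac\rho2\|h_i(x)\|^2+\tfrac1{2\rho}\big(\|\max\{0,\mu_i+\rho g_i(x)\}\|^2-\|\mu_i\|^2\big).
$$

The *model* of node $i$ is the pair $Q_i=(H_i,\ H_ix_i-\nabla_x\mathcal L_i(x_i,y_i))$, where $H_i=\nabla_x^2\mathcal L_i(x_i,y_i)$. Algorithm 1 combines a diagonalized multiplier step [19] with the summation of quadratic models used in [20].

**Algorithm 1** (node $i$ of a tree)

- *Initialization.* Choose $x_i,y_i$. Let $m_{ij}$ be the sum of the initial models on the side of $i$ of the edge $\{i,j\}$, computed by one exchange that starts at the leaves.
- *AWAKE.*
  1. Set $(H,r)\gets Q_i+\sum_{j\in\mathcal N_i}m_{ji}$ and $x_i\gets H^{-1}r$.
  2. Set $\lambda_i\gets\lambda_i+\rho h_i(x_i)$ and $\mu_i\gets\max\{0,\mu_i+\rho g_i(x_i)\}$, and recompute $Q_i$.
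  3. Send $m_{ij}=Q_i+\sum_{k\in\mathcal N_i\setminus\{j\}}m_{ki}$ to each neighbor $j$.
- *IDLE.* Keep the last message received from each neighbor.

**Proposition 1.** *Let $\mathcal G$ be a tree and let Assumption 1 hold, with multipliers $y_i^\star$. For every sufficiently large $\rho$, if each $(x_i,y_i)$ starts close enough to $(x^\star,y_i^\star)$, it converges to $(x^\star,y_i^\star)$ under every schedule. The convergence is linear under bounded schedules.*

*Proof.* Near the solution, active inequalities behave as equalities. The multipliers of inactive ones do not affect the models and are reset to zero.

Let $J$ be the Jacobian of the equality and active constraints at $x^\star$, let $H_0$ be the Hessian of the ordinary Lagrangian, and set $H_\rho=H_0+\rho J^\top J$. There is $\rho_0$ with $H_{\rho_0}\succ0$ [21], and then $W=JH_{\rho_0}^{-1}J^\top\succ0$. The matrices

$$
H_\rho^{-1}J^\top=H_{\rho_0}^{-1}J^\top(I+(\rho-\rho_0)W)^{-1},\qquad I-\rho JH_\rho^{-1}J^\top=(I-\rho_0W)(I+(\rho-\rho_0)W)^{-1}
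$$

are both $O(1/\rho)$.

On a tree, $(H,r)$ is the sum of the current model of $i$ and one past model of every other node. Suppose these were computed at points with errors at most $R$, and let $\eta$ stack the errors of their equality and active multipliers. For fixed $\rho$, Taylor expansion gives $H=H_\rho+o(1)$ and $r-Hx^\star=-J^\top\eta+o(R)$ as $R\to0$. The new primal error of node $i$ is therefore $-H_\rho^{-1}J^\top\eta+o(R)$. Its new multiplier error is the $i$-th block of $(I-\rho JH_\rho^{-1}J^\top)\eta+o(R)$.

For large $\rho$ and small $R$, the new error is at most $R/2$. By Assumption 2, after finitely many steps only models with errors at most $R/2$ remain in use, and the argument repeats. Under a bounded schedule this takes a bounded number of steps. ∎

For averaging, the algorithm reduces to the linear protocol $m_{ij}\gets a_i+\sum_{k\ne j}m_{ki}$, $x_i\gets(a_i+\sum_jm_{ji})/N$. This reaches $\bar a$ in finite time from any state, and a tree has no other covers.

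### 3.2 Networks with one cycle

**Proposition 2.** *If $\beta(\mathcal G)=1$, there is a linear protocol whose state converges, with estimates tending to $\bar a$, on every cover, from every initial state and under every bounded schedule.*

*Proof.* Every cover is a cycle with trees attached. Index the cycle nodes cyclically, and let $n_k$ be the size of the tree rooted at cycle node $k$. Every node updates a variable $s_i$ to $a_i$ plus the values $s_j$ of its children. Nodes off the cycle copy the estimate of their parent. Cycle node $k$ also performs

$$
x_k\gets\frac{s_k+\varphi_{k-1}-\varphi_k}{n_k},\qquad
\varphi_k\gets\varphi_k+\frac13\Big(\frac{s_k+\varphi_{k-1}-\varphi_k}{n_k}-\frac{s_{k+1}+\varphi_k-\varphi_{k+1}}{n_{k+1}}\Big).
$$

After finitely many steps, all values $s_k$ in use are the true sums over the trees. Choose $\varphi^\star$ with $s_k+\varphi^\star_{k-1}-\varphi^\star_k=n_k\bar a$. Each update then replaces $\varphi_k-\varphi_k^\star$ by a convex combination, with fixed positive weights, of its current value and the delayed values of its two neighbors. Under bounded delays such an iteration converges to a common constant [11, Section 7.3]. Hence all estimates tend to $\bar a$. ∎

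## 4 Analysis of Linear Protocols

Fix a consistent protocol. The difference between its state and an equilibrium follows (2) with $a=0$.

### 4.1 Simple factors and delayed executions

A *module* $U$ consists of real spaces $U_i$ and linear maps $A_i:U_i\to U_i$ and $A_e:U_j\to U_i$, for $e=(j\to i)$. These maps are regarded as operators on $\bigoplus_iU_i$ that vanish on the other summands. A *submodule* is a family of subspaces preserved by all the maps. A nonzero module is *simple* if it has no proper nonzero submodule. Modules lift to covers as protocols do.

A maximal chain of submodules makes all the matrices of the protocol block triangular. The diagonal blocks are simple modules, called *factors*. A factor is *local* if all its maps $A_e$ vanish. A nonlocal factor $U$ has two properties.

- (P1) No nonzero $u\in U_i$ satisfies $A_iu=u$ and $A_eu=0$ for all $e$. Such a vector would span a local submodule.
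- (P2) If $w$ is a complex left eigenvector of $A_i$ on $U_i$, then $wA_e\ne0$ for some arc $e$ into $i$. Otherwise $\{u\in U_i:wu=0\}$ and the spaces $U_j$, $j\ne i$, would form a proper submodule. That submodule would be zero, so $U$ would be local.

Executions on a nonlocal factor $U$ are now described by queues of length six. A *configuration* consists of the states $z_i\in U_i$ and, for each arc $e=(j\to i)$, registers $r_e^0,\dots,r_e^5\in A_eU_j$. The *operations* are

$$
\text{wake: }z_i\gets A_iz_i+\sum_{e\text{ into }i}r_e^0,\qquad
\text{send: }r_e^5\gets A_ez_j,\qquad
\text{shift: }r_e^{h-1}\gets r_e^h\quad(1\le h\le5).
$$

Let $X$ be the space of configurations, and let $F$ be the subspace fixed by all operations. A *word* is a finite sequence of operations. It is *complete* if it contains, as a subsequence, all sends, then all shifts in the order $h=5,\dots,1$, and then all wakes.

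An *initial configuration* has $r_e^h=A_ez_j$ for all $e,h$. Starting from one, each register holds $A_ez_j(\tau)$ for some $\tau$, which is nondecreasing both in $h$ and in time. An infinite sequence of complete words therefore defines a schedule. The schedule is bounded if the words have bounded length.

The factor $U$ is called *tame* if the words form a bounded set of operators on $X/F$.

**Lemma 3.** *Let $U$ be a nonlocal factor.*

*(a) The only subspace invariant under all operations and not contained in $F$ is $X$.*

*(b) If $U$ is not tame, some complete word has spectral radius greater than one on $X/F$.*

*Proof.* (a) Let $Y$ be such a subspace. For each operation $o$, the range of $o-I$ is supported on a single state or register. Hence $Y$ contains a nonzero vector with such a support. The maps $o-I$ for shifts and wakes carry it, unchanged, down its queue to a state.

A vector $u$ supported on $z_i$ gives $A_iu$ through a wake. It gives $A_eu$ in the register $r_e^5$ through the map $o-I$ of a send. The vectors of $Y$ supported on single states thus form a nonzero submodule, which must be $U$. Sending them along the queues fills every register, so $Y=X$.

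(b) No operation vanishes on $X/F$. Indeed, on an arc with $A_e\ne0$ it leaves two adjacent registers unchanged, and adjacent registers agree on $F$. By (a), for every $\xi\notin F$ and every operation $o$, there is then a word ending with $o$ that keeps $\xi$ outside $F$. Repeating this gives a complete word that keeps $\xi$ outside $F$.

The vectors of $X/F$ with bounded orbit form a proper invariant subspace, which is zero by (a). So each unit vector of $X/F$ is mapped to a vector of norm greater than $2$ by some complete word. By compactness, finitely many complete words suffice, and suitable products of $k$ of them have norm at least $2^k$. The Berger–Wang theorem [22] states that a finite set of matrices with exponentially growing products has a product of spectral radius greater than one. ∎

### 4.2 Tame factors behave like random walks

**Lemma 4.** *On a tame factor, every $A_i$ has spectral radius less than one.*

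*Proof.* Suppose $wA_i=\zeta w$ with $w\ne0$ and $|\zeta|\ge1$. For arcs $e$ into $i$, consider the functionals

$$
R=w\Big(A_iz_i+\sum_{e}r_e^0-z_i\Big),\qquad R_e=w(r_e^1-r_e^0).
$$

They vanish on $F$. By (P2), $R$ and some $R_e$ are nonzero. A wake of $i$ multiplies $R$ by $\zeta$, a shift into $r_e^0$ adds $R_e$ to it, and the other operations leave it unchanged. Tameness thus excludes $|\zeta|>1$.

If $\zeta=1$, start with $R\ne0$ and wake $i$ repeatedly. Then $wz_i$ grows linearly and only $z_i$ changes. By (P1), the vectors supported on $z_i$ embed in $X/F$, so this contradicts tameness.

Finally, let $|\zeta|=1$ and $\zeta\ne1$. Take the closure in $X/F$ of the orbit of a point with $R\ne0$. It is compact. Let $\Omega$ be the set of its points that maximize $|R|$. From a point of $\Omega$, $k$ wakes of $i$ and one shift give the value $\zeta^kR+R_e$. The average over $k$ of its squared modulus tends to $|R|^2+|R_e|^2$. Hence every $R_e$ vanishes on $\Omega$, and so every operation maps $\Omega$ into itself. By Lemma 3(a), $\Omega$ spans $X/F$. Thus every $R_e$ is zero, a contradiction. ∎

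On a tame factor one can therefore define, for $e=(j\to i)$ and $k\ge0$,

$$
T_{e,k}=A_i^k(I-A_i)^{-1}A_e,\qquad T_e=T_{e,0},\qquad T=\sum_eT_e .
$$

These satisfy

$$
I-A=\Big(I-\sum_iA_i\Big)(I-T). \tag{3}
$$

The next lemma shows that in-order delays can remove the contribution of any single path.

**Lemma 5.** *On a tame factor, consider $T$ and all operators $T^l-P$, where $P$ is a product of $l\ge1$ matrices $T_{e,k}$. They generate a bounded semigroup.*

*Proof.* A configuration *carries* the levels $(u^0,u^1,u^2)$, with $u^h\in U$, if $r_e^h=A_eu^h$ for all $e$ and $h\le2$. Carrying two levels is defined in the same way.

In a *pass*, each node runs two or three sessions of $K$ wakes. By shifting registers $0,1,2$ it may advance through the levels, separately on each incoming arc. After session $s$ it sends its state on all outgoing arcs and shifts it to register $2+s$. When all nodes have finished, registers $3,4,5$ are shifted to $0,1,2$.

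By Lemma 4, the passes used below converge as linear maps when $K\to\infty$. Products of their limits obey the same bound on $X/F$ as words do. In the limit, an arc $e$ that reads a level $u$ throughout a session contributes $T_eu$ to the result. If it reads $u-d$, and advances to $u$ for the last $k$ wakes, it contributes $T_eu-T_{e,k}d$.

Thus a limit pass turns $(0,u)$ into $(0,Tu)$. Another one turns $(0,u-d,u)$ into

$$
(0,\ Tu-T_{e,k}d,\ Tu).
$$

In the latter, the first session reads the bottom level and the third reads the top level. In the second session, arc $e$ behaves as just described and all other arcs read the top level. The two levels $(0,u)$ serve as the case $d=u$.

Apply $l$ such passes and omit the third session of the last one. This turns $(0,u)$ into $(0,(T^l-P)u)$. Hence, for every element $\Psi$ of the semigroup, limit passes turn $(0,u)$ into a configuration with $z=\Psi u$ and all $r_e^0=0$. The quantity $A_iz_i+\sum_er_e^0-z_i$ vanishes on $F$, and here it equals $(A_i-I)(\Psi u)_i$. By tameness its norm is at most a constant times $\|u\|$, uniformly in $\Psi$. Since $A_i-I$ is invertible, the claim follows. ∎

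**Lemma 6.** *Let $\mathcal T$ be a family of operators on a finite-dimensional real space, and let $T$ be the sum of a finite subfamily. Let $P$ range over products of $l\ge1$ members of $\mathcal T$. Assume that $T$ and the operators $T^l-P$ generate a bounded semigroup, and that the vectors $Pv$ span the space whenever $Tv=v\ne0$. If $1$ is an eigenvalue of $T$, it is algebraically simple, and its left and right eigenvectors with $wv=1$ satisfy $wPv\ge0$ for all $P$.*

The proof is given in the Appendix.

Regard a tame factor as a new module, with arc maps $T_e$ and zero node maps. The simple factors of this module are called *pieces*. A piece on which $I-T$ is singular is a *core*. For a sequence of arcs $\gamma$, let $T_\gamma$ be the corresponding product.

A *twist* on a cover is a real function $\theta$ on its arcs that changes sign when an arc is reversed. The matrices $A(\theta)$, $B(\theta)$ and $T(\theta)$ are obtained by multiplying the coefficients of each arc $e$ by $\exp(\imath\theta_e)$. A diagonal similarity makes any twist vanish on a fixed spanning tree. The twists that vanish on this tree form a space $\Theta(\mathcal G')$ of dimension $\beta(\mathcal G')$.

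**Lemma 7.** *A tame factor has at most one core. On the lift of a core to any cover, every $T(\theta)$ is power bounded. On each simple factor of this lift, either $I-T$ is invertible, or $1$ is an algebraically simple eigenvalue of $T$ whose eigenvectors, normalized by $wv=1$, satisfy $wT_\gamma v\ge0$ for all $\gamma$.*

*Proof.* Take $\mathcal T=\{T_{e,k}\}$. If $Tv=v\ne0$, the span of the vectors $Pv$ contains $v$. It is a submodule of the original factor, because $A_iT_{e,k}=T_{e,k+1}$ for $e$ into $i$, and $A_e=T_{e,0}-T_{e,1}$. So it is the whole factor, and Lemmas 5 and 6 apply. In particular there is at most one core.

Since $I-T$ is invertible on the other pieces, $w$ and $v$ descend to the core. The numbers $wT_\gamma v$ are nonnegative, and they sum to one over the sequences of each length. By simplicity, finitely many vectors $T_{\alpha}v$ span the core and finitely many covectors $wT_{\alpha'}$ span its dual. Hence $\|T_\gamma\|$ is at most a constant times $\sum_{\alpha,\alpha'}wT_{\alpha'}T_\gamma T_\alpha v$. Summing over $\gamma$ gives

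$$
\sup_l\sum_{|\gamma|=l}\|T_\gamma\|<\infty \quad\text{on the core.} \tag{4}
$$

This bound passes to lifts and to their factors, and it implies that $T(\theta)$ is power bounded. Any product of operators $T$ and $T^l-T_\gamma$, with $|\gamma|=l$, is a sum over distinct sequences of a common length. So (4) also allows Lemma 6 to be applied on each simple factor of the lift, with $\mathcal T=\{T_e\}$. ∎

The next lemma is a form of the classical principle that a stationary walk with zero mean and zero asymptotic variance does not spread.

**Lemma 8.** *Consider a simple factor of a lifted core, on which $I-T$ is singular. For any twist $\theta$, the function $s\mapsto\det(I-T(s\theta))$ either vanishes identically or has a zero of order at most two at $s=0$.*

*Proof.* Let $\lambda(s)$ be the analytic eigenvalue of $T(s\theta)$ with $\lambda(0)=1$. If the order exceeds two, then $\lambda(s)=1+O(s^3)$.

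Draw a sequence $\gamma$ of length $l$ with probability $wT_\gamma v$, and let $Y_l$ be the sum of $\theta$ along it. For $0<\omega<1$, set

$$
\Lambda(\omega,s)=(1-\omega)\,w(I-\omega T(s\theta))^{-1}v=(1-\omega)\sum_{l\ge0}\omega^l\,\mathbb E\exp(\imath sY_l).
$$

Near $(1,0)$, separating the eigenvalue $\lambda(s)$ gives

$$
\Lambda(\omega,s)=\frac{(1-\omega)\,r(s)}{1-\omega\lambda(s)}+(1-\omega)\,\tilde r(\omega,s),
$$

with $r$ and $\tilde r$ analytic. Differentiating twice at $s=0$ yields

$$
(1-\omega)\sum_l\omega^l\,\mathbb EY_l^2=-r''(0)+O(1-\omega),
$$

which stays bounded as $\omega\uparrow1$. Since $\cos y\ge1-y^2/2$, it follows that $\operatorname{Re}\Lambda(\omega,s)\ge1/2$ for all small $s$, uniformly for $\omega$ near $1$. If $I-T(s\theta)$ were invertible, $\Lambda(\omega,s)$ would tend to zero as $\omega\uparrow1$. So the determinant vanishes for all small $s$, and hence identically. ∎

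### 4.3 Covers with many cycles and few moving modes

**Lemma 9.** *Let $\beta(\mathcal G)\ge2$ and let all nonlocal factors be tame. There are an integer $m$, a division of the cores into rigid and nonrigid ones, and covers of arbitrarily large cycle rank on which:*

*(a) $I-T$ is invertible on the lift of every piece that is not a core;*

*(b) on the lift of each rigid core, the rank of $I-T(\theta)$ is constant near $\theta=0$;*

*(c) on the lifts of the nonrigid cores, the nullities of $I-T$ sum to at most $m$.*

*Proof.* Consider the pieces that are not cores. The entries of their matrices $T_e$ and the inverses of their determinants $\det(I-T)$ generate a finitely generated subring of $\mathbb R$. Its quotient by a maximal ideal is a finite field, of some characteristic $p$.

On a $p$-cover of degree $q$, number the sheets along a spanning tree. The lift of $T$ is then $\sum_eT_e\otimes\sigma_e$, where the permutation matrices $\sigma_e$ lie in a $p$-group. In characteristic $p$, such matrices are simultaneously similar to triangular matrices with unit diagonal. The lifted determinant therefore has the same image in the field as $\det(I-T)^q$, which is nonzero. So (a) holds on every $p$-cover.

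Call a core *rigid* if (b) holds on every $p$-cover. For each nonrigid core choose a $p$-cover on which (b) fails. Let $\mathcal G_0$ be a regular $p$-cover of $\mathcal G$ that covers all of them. Then (b) also fails on $\mathcal G_0$. Indeed, for twists pulled back from the smaller cover, the matrix on that cover is a direct summand, and the rank of the other summand cannot decrease near $\theta=0$.

Fix a nonrigid core, and take a simple submodule of its lift to $\mathcal G_0$. As in Clifford's theorem [23], the sum of its translates under deck transformations is the lift of a nonzero submodule of the core. It is therefore the whole lift, which is thus a direct sum of some of these translates. On each translate, $I-T$ has nullity at most one by Lemma 7. Since (b) fails, $\det(I-T(\theta))$ is not identically zero on one translate. By symmetry, this is true of all of them.

Consequently, the product of these determinants over the nonrigid cores is a nonzero Laurent polynomial in the variables $\zeta_l=\exp(\imath\theta_l)$, one for each non-tree edge of $\mathcal G_0$. For a large integer $Q$, it remains nonzero after the substitution $\zeta_l=\zeta^{Q^{l-1}}$. Let $m$ be the number of its nonzero roots in $\zeta$, counted with multiplicity.

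Let $\mathcal G'$ be the cyclic cover of $\mathcal G_0$ of degree $p^k$ in which the $l$-th non-tree edge shifts the sheet by $Q^{l-1}$. It is connected because the first shift is one. It is a $p$-cover of $\mathcal G$, so (a) and (b) hold. The discrete Fourier transform splits $I-T$ on $\mathcal G'$ into the twisted matrices on $\mathcal G_0$ with $\zeta^{p^k}=1$. The nullity at $\zeta$ is at most the multiplicity of $\zeta$ as a root, which gives (c). Finally, $\beta(\mathcal G')-1\ge p^k(\beta(\mathcal G)-1)$ tends to infinity with $k$. ∎

### 4.4 The cycle threshold

On a cover $\mathcal G'$ with $N'$ nodes, define for the whole protocol

$$
M(\theta)=I-A(\theta),\qquad b(\theta)=B(\theta)\mathbf 1,\qquad c=\mathbf 1^\top C/N',\qquad d=\mathbf 1^\top D\mathbf 1/N'.
$$

A twist is *good* if $M(\theta)z=b(\theta)$ is solvable, $c$ vanishes on $\ker M(\theta)$, and $A(\theta)$ has no drift. The *gain* $\Gamma(\theta)=d+cz$ is then the same for all solutions $z$.

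**Lemma 10.** *The zero twist is good and $\Gamma(0)\ge1-\delta$. For every nonzero $\theta\in\Theta(\mathcal G')$ and all small $s\ne0$, the twist $s\theta$ is good and $|\Gamma(s\theta)|\le\delta$.*

*Proof.* The first claim follows from consistency, since $\Gamma(0)=\mathbf 1^\top S\mathbf 1/N'$.

Regard twists modulo $2\pi$, as points of a torus. A point of finite order $q>1$ defines a connected cyclic cover of $\mathcal G'$ of degree $q$. The vectors that are multiplied by $\exp(2\pi\imath/q)$ from each sheet to the next form an invariant direct summand, on which the protocol acts by the twisted matrices. By consistency, the point is good. The data $a$ equal to $\exp(2\pi\imath l/q)$ on sheet $l$ have zero mean, and the gain equals $a^*Sa/\|a\|^2$. Its modulus is thus at most $\delta$.

The closure of the line $\{s\theta\}$ is a subtorus of positive dimension, in which the nonzero points of finite order are dense. A twist is good exactly when the four matrices

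$$
M,\qquad \begin{bmatrix}M&b\end{bmatrix},\qquad \begin{bmatrix}M\\ c\end{bmatrix},\qquad M^2
$$

have equal ranks. Let $O$ be the subset of the subtorus on which all four ranks are maximal. Minors are analytic, so $O$ is relatively open and dense, and it contains $s\theta$ for all small $s\ne0$. It also contains nonzero points of finite order, so the four maxima agree and all points of $O$ are good. The gain is continuous on $O$, because $M$ has constant rank there. The bound $|\Gamma|\le\delta$ therefore holds throughout $O$. ∎

**Proposition 11.** *Let all nonlocal factors be tame. If $\beta(\mathcal G)\ge2$, or if $\beta(\mathcal G)\ge1$ and there is no core, then $\delta\ge1/2$.*

*Proof.* In the first case, take a cover from Lemma 9 with $\beta(\mathcal G')>m^2+m$. In the second, take $\mathcal G'=\mathcal G$ and $m=0$. By Lemma 10, it suffices to find a nonzero $\theta\in\Theta(\mathcal G')$ with $\Gamma(s\theta)\to\Gamma(0)$ as $s\to0$.

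*Triangular form.* Write $M(\theta)$ in block triangular form according to the lifted factors. By (3), constant row operations turn each nonlocal diagonal block into $I-T(\theta)$. Split these blocks into lifted pieces, and split the lifts of nonrigid cores into simple factors. Denote the resulting diagonal blocks by $M_k(\theta)$. For good $\theta$ near zero,

$$
\dim\ker M(\theta)=\sum_k\dim\ker M_k(\theta). \tag{5}
$$

Indeed, nullities add over the factors because $A(\theta)$ has no drift. Within a nonlocal factor, all pieces except at most one give invertible blocks. Within a lifted core, nullities add because $T(\theta)$ is power bounded.

Call a block *moving* if it comes from a nonrigid core and is singular at $\theta=0$. There are at most $m$ moving blocks, and each has nullity one at zero. All other blocks have constant rank near zero.

*Elimination.* Bring each $M_k(0)$ to the form $\operatorname{diag}(I,0)$ by constant real row and column operations. Near $\theta=0$, the rows and columns of the identity parts form an invertible block triangular matrix. Eliminating the corresponding variables reduces the equation and the gain to

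$$
\hat M(\theta)\hat z=\hat b(\theta),\qquad \Gamma(\theta)=\hat d(\theta)+\hat c(\theta)\hat z .
$$

The matrix $\hat M$ is block triangular, and its diagonal blocks are the Schur complements within the $M_k$. Blocks of constant rank give zero. A moving block gives a scalar, equal to $\det M_k(\theta)$ times a nonvanishing function. By (5), for good $\theta$ near zero, the rank of $\hat M(\theta)$ is the number of these scalars that are nonzero.

In particular $\hat M(0)=0$. Since the zero twist is good, $\hat b(0)=0$, $\hat c(0)=0$ and $\hat d(0)=\Gamma(0)$.

*Choice of the direction.* All entries are rational functions of the quantities $\exp(\imath\theta_e)$, with real coefficients. Their differentials at zero are thus $\imath$ times real linear forms. At most $m^2+m$ entries of $\hat M$ and $\hat b$ have only moving indices. Choose a nonzero $\theta\in\Theta(\mathcal G')$ on which all their differentials vanish.

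Let $\mathcal I$ be the set of moving indices whose diagonal entry is not identically zero along $s\theta$. By Lemma 8, these entries vanish to order exactly two. Hence

$$
\hat M_{\mathcal I\mathcal I}(s\theta)=s^2\big(M_*+O(s)\big),\qquad \hat b_{\mathcal I}(s\theta)=O(s^2),
$$

where $M_*$ is triangular and invertible.

For small $s\ne0$, the twist $s\theta$ is good and $\hat M(s\theta)$ has rank $|\mathcal I|$. The columns indexed by $\mathcal I$ therefore span its range, and the reduced equation has a solution supported on $\mathcal I$. This solution is $\hat z_{\mathcal I}=\hat M_{\mathcal I\mathcal I}^{-1}\hat b_{\mathcal I}=O(1)$, or zero if $\mathcal I$ is empty. Since $\hat c(0)=0$, it follows that $\Gamma(s\theta)\to\hat d(0)=\Gamma(0)$. ∎

The main result can now be stated.

**Theorem 12.** *Consider a consistent linear protocol on $\mathcal G$ with error $\delta<1/2$, for instance an exact one.*

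*(i) If $\beta(\mathcal G)\ge2$, there is an eventually periodic bounded schedule on $\mathcal G$, with in-order delivery, under which*

$$
\limsup_{t\to\infty}\|z(t)\|^{1/t}>1
$$

*for all data and almost every initial state.*

*(ii) If $\beta(\mathcal G)\ge1$, there is a possibly unbounded schedule on $\mathcal G$, with in-order delivery, under which $z(t)$ fails to converge for all data and almost every initial state.*

*Proof.* For a fixed schedule and $a=0$, the initial states with subexponential trajectories form a subspace, and so do those with convergent trajectories. It is enough to show that the relevant subspace is proper. For this, one failing execution on one factor suffices. A nonlocal factor has $A\ne I$, so it has an initial configuration outside $F$. By Lemma 3(a), the orbit of this configuration spans $X$.

(i) By Proposition 11, some nonlocal factor is not tame. Take the complete word given by Lemma 3(b). A finite prefix brings the initial configuration outside the proper subspace on which the powers of this word grow subexponentially. Repeating the word forever then gives the claim, since the registers only hold images of recent states.

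(ii) If some nonlocal factor is not tame, argue as in (i). Otherwise, by Proposition 11, some factor has a core, and thus a covector $w\ne0$ with $wT=w$. On this factor define

$$
u(\xi)=\sum_{e=(j\to i)}(I-A_i)^{-1}(r_e^1-r_e^0),\qquad \ell(\xi)=w\,u(\xi).
$$

The functional $\ell$ is nonzero, since it equals $wv$ on a configuration that carries $(0,v)$. So a finite prefix reaches a value $\ell_0\ne0$.

Consider a pass with two sessions, reading $r^0$ and then $r^1$. In the limit $K\to\infty$, the two results differ by $u(\xi)$, and the new value of $\ell$ is $wTu(\xi)=\ell(\xi)$. Repeat this pass with session lengths so large that the changes of $\ell$ sum to less than $|\ell_0|/2$ in absolute value. The resulting schedule satisfies Assumption 2. If the states converged, all differences $r_e^1-r_e^0$ would tend to zero, and so would $\ell$. ∎

**Remark 1.** The constant $1/2$ is optimal. The estimate $x_i=a_i/2$ uses no communication and has error $1/2$.

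**Remark 2.** The failure is not confined to irrelevant variables. One may first take the quotient by the largest submodule contained in $\ker C$. This preserves consistency and the error, so the theorem applies to the quotient.

Consistency need not be assumed if the protocol is required to work on all covers, even when it may rely on a prescribed initial state. Say that a protocol *succeeds* on a class of schedules if, started from $z=0$, its state converges and its estimates tend to $\bar a$, for all data and all schedules in the class. An initialization $z_i(0)=k_ia_i$ reduces to this case through the change of variables $z_i-k_ia_i$.

**Corollary 13.** *Some linear protocol on $\mathcal G$ succeeds on all covers under all bounded schedules if and only if $\beta(\mathcal G)\le1$. Some linear protocol on $\mathcal G$ succeeds on all covers under all schedules if and only if $\mathcal G$ is a tree.*

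*Proof.* Sufficiency was shown in Section 3. For necessity, restrict a successful protocol to the submodule generated by the vectors $b_{ij}$. On a cover, let $Z$ be the space of initial states from which, with $a=0$, the state converges and the estimates tend to zero under every schedule in the class.

One awakening can be prefixed to any schedule, so $Z$ is invariant under awakenings with current information. Moreover, $Z$ contains the vector $b_{ij}$ supported at node $i$. To see this, take unit data at $j$ and subtract two runs from zero, one of which begins with an extra awakening of $i$.

If $u\in Z$ is supported at $j$, waking $j$ gives $A_ju$, and waking a neighbor gives $u+A_eu$. Hence $Z$ is the whole restricted state space. The synchronous iteration therefore converges to a correct equilibrium from every state, and the restricted protocol is exact. If the cycle rank exceeded the stated bound, Theorem 12 would give an initial state on $\mathcal G$ outside $Z$. ∎

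## 5 Dealing with nonlinear methods

Theorem 12 also applies near a solution of the nonconvex problem (1). Fix a vector $u$ and replace each $f_i(x)$ by $f_i(x)-a_iu^\top x$. On any cover, where nodes copy the functions of their images, the resulting problem depends on $a$ only through $\bar a$. Suppose that it has a differentiable branch of local solutions $x^\star(\bar a)$ with

$$
\kappa=u^\top\frac{dx^\star}{d\bar a}(0)\ne0 .
$$

Under Assumption 1, this holds for every nonzero $u$ tangent to the equality and active constraints, by the implicit function theorem.

A *smooth method* consists of $C^1$ updates $z_i\gets\Phi_i(z_i,[z_j]_{j\in\mathcal N_i},a_i)$ on finite-dimensional states, and $C^1$ estimates $x_i=E_i(z_i)$. Let $z^\star$ denote an equilibrium for $a=0$, and also its lifts.

**Corollary 14.** *Let $\beta(\mathcal G)\ge2$. Suppose that on every cover there are constants $K$ and $q<1$ such that, for $(z^0,a)$ near $(z^\star,0)$, the synchronous iterates have a limit $z^\infty$ with*

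$$
\|z^t-z^\infty\|\le Kq^t\big(\|z^0-z^\star\|+\|a\|\big),\qquad E_i(z_i^\infty)=x^\star(\bar a)\ \text{ for all } i.
$$

*Then, under some periodic bounded schedule on $\mathcal G$ with in-order delivery, $z^\star$ is Lyapunov unstable with respect to perturbations of the states and of the messages in transit.*

*Proof.* Linearize the method at $(z^\star,0)$ and take $c_i=u^\top DE_i(z_i^\star)/\kappa$. This gives a linear protocol, whose $t$-th synchronous iterate is the derivative $L_t$ of $z^t$ with respect to $(z^0,a)$.

For fixed $s\ge t$, apply the hypothesis to $z^t-z^s$ and let the perturbation tend to zero. This gives $\|L_t-L_s\|\le2Kq^t$. In the same way, the derivative of $u^\top(E_i(z_i^t)-x^\star(\bar a))$ is $O(q^t)$. So the linear protocol converges on every cover from every state, with estimates tending to $\bar a$. It is therefore exact.

By Proposition 11 and Lemma 3(b), some complete word has spectral radius greater than one on a factor. Run this word with the nonlinear updates, letting the registers hold copies of the sender's state. The result is a $C^1$ map that fixes the equilibrium configuration. Its derivative there has the linear action of the word as a subquotient, and thus has an eigenvalue outside the unit circle. By the principle of linearized instability, the fixed point is unstable. ∎

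## 6 Examples

### 6.1 Multiplier updates without the logic-AND

Let a node perform both a primal and a multiplier update of the type used in [1] at each awakening, with constants $\alpha,\eta,\rho>0$. Define $(Ex)_{ij}=x_i-x_j$ on ordered pairs of neighbors. For averaging, the synchronous form is

$$
x\gets x-\alpha\big(x-a+\rho E^\top Ex+E^\top\nu\big),\qquad \nu\gets\nu+\eta Ex .
$$

On every graph, equilibria exist and have $x=\bar a\mathbf 1$. The kernel of $I-A$ is $\{0\}\times\ker E^\top$, whereas the second component of any vector in its range lies in the range of $E$. So there is no drift, and the protocol is exact. By Theorem 12, on a network with two independent cycles no choice of $\alpha,\eta,\rho$ tolerates all bounded delays.

### 6.2 Relaxed ADMM

For averaging, the method in [7] reads

$$
x_i=\frac{a_i+\sum_{j\in\mathcal N_i}z_{ij}}{1+\rho|\mathcal N_i|},\qquad z_{ij}\gets(1-\alpha)z_{ij}+\alpha(2\rho x_j-z_{ji}).
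$$

For $\rho>0$ and $0<\alpha<1$, its synchronous iteration is averaged nonexpansive and converges to a correct equilibrium on every graph. Hence it is exact. Although it tolerates random packet losses, it diverges under some bounded in-order schedule on every network with $\beta\ge2$, for all such $\rho$ and $\alpha$.

## 7 Conclusions

For stationary linear protocols that are exact on all covers, tolerance to delays is decided by the cycle rank. Trees allow unbounded delays, one cycle allows all bounded delays, and with two cycles some bounded in-order schedule causes exponential divergence. Additional memory or retuning cannot remove this obstruction. To be exact under unknown delays on such a network, a method has to leave this class, for example through a synchronizer, a time-varying rule, or a spanning tree on which to run Algorithm 1.

The destabilizing delay bound depends on the protocol and has not been estimated here. Finding its growth with the state dimension and the synchronous rate remains open.

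## Appendix

### Proof of Lemma 6

Define a norm by taking the supremum of $\|\Psi u\|$ over the identity and the elements $\Psi$ of the semigroup. In this norm, $T$ and all $T^l-P$ are nonexpansive. The Cesàro means of the powers of $T$ converge to a nonexpansive projection $\Pi$ onto $Y=\ker(I-T)$. Let $\hat P$ be the restriction of $\Pi P$ to $Y$. On $Y$ one has $I-\hat P=\Pi(T^l-P)$, so $\|I-\hat P\|\le1$.

Let $\mathcal P$ be the closed convex cone generated by the operators $\hat P$. If $V=\sum_k\alpha_k\hat P_k$ with $\alpha_k\ge0$, and $\alpha=\sum_k\alpha_k$, then $\|\alpha I-V\|\le\alpha$. Hence all eigenvalues of elements of $\mathcal P$ have nonnegative real part.

The cone is closed under multiplication. Indeed, $\hat P_1\hat P_2$ is the Cesàro limit of $\Pi P_1T^kP_2$ on $Y$, and each of these operators is a sum of generators. Thus every power of an eigenvalue has nonnegative real part. It follows that every element of $\mathcal P$ has its spectrum in $[0,\infty)$.

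The span of $\mathcal P$ is an algebra containing the identity, and by the spanning assumption it acts irreducibly on $Y$. By the theorems of Wedderburn and Frobenius, it is a full matrix algebra over the reals, the complex numbers or the quaternions. The cone $\mathcal P$ has nonempty interior in its span. In the last two cases, matrices with a nonreal eigenvalue are dense, as one sees by triangularizing and perturbing the diagonal. The span is therefore the algebra of all real operators on $Y$.

Suppose that $\dim Y\ge2$. The interior of $\mathcal P$ contains a matrix with distinct eigenvalues. Its normalized powers converge to a rank-one projection $v_0w_0\in\mathcal P$. Since $\mathcal P$ spans all operators, one can choose $v_1,v_2\in\mathcal Pv_0$ and $w_1,w_2\in w_0\mathcal P$ such that the $2\times2$ matrix $[w_kv_l]$ has a determinant $\vartheta\ne0$.

All four operators $v_lw_k$ lie in $\mathcal P$. The product of the nonzero eigenvalues is $\vartheta$ for $v_1w_1+v_2w_2$, and $-\vartheta$ for $v_1w_2+v_2w_1$. One of these products is negative, which is impossible in $\mathcal P$.

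Hence $\dim Y=1$. Since $T$ is power bounded, the eigenvalue $1$ is algebraically simple. Finally, $\hat P$ is the scalar $wPv$, which is therefore nonnegative. ∎
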